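# A Short Proof of the Malick–Sendov Formula for the Clarke Generalized Jacobian of the Semidefinite Projection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Malick and Sendov computed the Clarke generalized Jacobian of the projection onto the positive semidefinite cone at every real symmetric matrix. We give a short, elementary proof of their formula. One inclusion is obtained by taking level sets, and the other by taking odd powers of an explicit vector.

**Keywords:** Positive semidefinite cone, metric projection, Clarke generalized Jacobian, staircase matrix, nonsmooth analysis.

**Mathematics Subject Classification (2020):** primary: 49J52, secondary: 15A18, 90C22.

## 1 Introduction

### 1.1 Motivations

Let $S^n$ be the space of real symmetric $n\times n$ matrices with the trace inner product, and let $\mathrm P$ be the projection of $S^n$ onto the positive semidefinite cone. Like every projection onto a closed convex set, $\mathrm P$ is 1-Lipschitz. Malick and Sendov [6, Theorem 3.7] proved that its Clarke generalized Jacobian is the convex hull of certain operators built from 0–1 staircase matrices. To prove this, one has to answer three questions.

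(i) What is the derivative of $\mathrm P$, where it exists?

(ii) Why is every limit of derivatives an average of staircase operators?

(iii) Why is every staircase operator a limit of derivatives?

Each has a short answer, and together the answers give the full formula, Theorem 3.4 below. The only tools are the spectral theorem, compactness and the Lipschitz property of $\mathrm P$.

For (i), the proof in [6] uses a Moreau regularization and the theorem on Hessians of spectral functions. We expand the identity $|Y|^2=Y^2$ instead. This approach and the resulting quotient (3) are known from the work of Sun and Sun [9] and Pang, Sun and Sun [7].

For (ii), the proof in [6] uses a long induction to decompose monotone matrices, and a six-case computation of limits. We replace the first by an integral of level sets, a standard device for order polytopes [8], and the second by the continuity of (3).

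For (iii), the proof in [6] builds eigenvalues of widely separated sizes from the row sums of the staircase, treating the two signs separately. We keep the idea of separated sizes, but use odd powers of the single vector (7). Representing a staircase by the signs of sums $w_i+w_j$ is classical for threshold graphs [1], and the identity we use for it is the hook-length formula for a cell of a Young diagram [5, Chapter I].

The division into two inclusions and the compactness step also come from [6]. Our contribution is the simplified argument, which uses no result of [6]. Kong, Tunçel and Xiu [4] extended the formula to symmetric cones, and Ding, Sun, Sun and Toh [3] studied generalized Jacobians of general spectral operators. We do not treat those settings, and our step-by-step comparison is with [6] only.

### 1.2 Notation

For $t\in\mathbb R$ put $t^+=\max\{t,0\}$. For vectors, $y^+$ and $|y|$ are taken entrywise. The vector $\lambda(X)$ lists the eigenvalues of $X\in S^n$ in nonincreasing order. With $O(n)$ the orthogonal group, we set

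$$O(n)^X=\{U\in O(n)\mid X=U(\operatorname{Diag}\lambda(X))U^\top\}.$$

Let $\partial_B\mathrm P(X)$ be the set of all limits $\lim_k\nabla\mathrm P(X_k)$, where $X_k\to X$ and $\mathrm P$ is differentiable at each $X_k$. The Clarke generalized Jacobian [2, Section 2.6] is

$$\partial_C\mathrm P(X)=\operatorname{conv}\partial_B\mathrm P(X).$$

The definition in [6] also lets the $X_k$ avoid a prescribed null set. Remark 3.6 checks directly that this gives the same set.

### 1.3 Hadamard operators

Write $\circ$ for the entrywise product. For $U\in O(n)$ and $A\in S^n$, define a linear operator on $S^n$ by

$$J(U,A)[H]=U\big(A\circ(U^\top HU)\big)U^\top. \tag{1}$$

The map $J$ is continuous, and it is linear in $A$. The bilinear form $\langle J(U,A)[H_1],H_2\rangle$ on $S^n$ is the tensor denoted by $U\cdot(\operatorname{Diag}^{(12)}A)$ in [6], where operators and their bilinear forms are identified.

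## 2 The derivative of the projection

### 2.1 Projection and absolute value

Let $Y=U(\operatorname{Diag}y)U^\top$ with $U\in O(n)$, and put $|Y|=U(\operatorname{Diag}|y|)U^\top$. We recall that

$$\mathrm P(Y)=U(\operatorname{Diag}y^+)U^\top=\tfrac12(Y+|Y|). \tag{2}$$

Indeed, orthogonal conjugation preserves the norm and the cone, so we may take $U=I$. A positive semidefinite $W$ has a nonnegative diagonal, so $\|Y-W\|^2\ge\sum_i(y_i-y_i^+)^2$, and equality holds for $W=\operatorname{Diag}y^+$.

### 2.2 The quotient $b$

For $(s,t)\in\mathbb R^2\setminus\{(0,0)\}$, define the continuous symmetric function

$$b(s,t)=\frac{s^++t^+}{|s|+|t|}=\frac12\left(1+\frac{s+t}{|s|+|t|}\right)\in[0,1]. \tag{3}$$

For $y\in\mathbb R^n$ with no zero entry, let $\mathcal B(y)\in S^n$ have entries $b(y_i,y_j)$.

**Lemma 2.1** **a)** *The function $b$ is nondecreasing in each variable.*

**b)** *As $k\to\infty$ through odd integers, $b(s^k,t^k)$ tends to $1$ if $s+t>0$, and to $0$ if $s+t<0$.*

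**Proof.** **a)** We have $b=p/(p+q)$, where $p=s^++t^+\ge0$ is nondecreasing in each variable and $q=(-s)^++(-t)^+\ge0$ is nonincreasing.

**b)** By symmetry, assume $|s|\ge|t|$. Then $s$ has the sign of $s+t$, and $\rho=t/s$ lies in $(-1,1]$. Hence

$$2b(s^k,t^k)-1=\operatorname{sign}(s)\,\frac{1+\rho^k}{1+|\rho|^k}\longrightarrow\operatorname{sign}(s).\qquad\blacksquare$$

### 2.3 The derivative

**Lemma 2.2** *Let $Y=U(\operatorname{Diag}y)U^\top$ with $U\in O(n)$ and the $y_i$ in any order. Then $\mathrm P$ is differentiable at $Y$ if, and only if, $Y$ is nonsingular, in which case*

$$\nabla\mathrm P(Y)=J(U,\mathcal B(y)). \tag{4}$$

**Proof.** If $Yu=0$ for a unit vector $u$, then (2) gives $\mathrm P(Y+tuu^\top)=\mathrm P(Y)+t^+uu^\top$, which is not differentiable at $t=0$.

Let $Y$ be nonsingular. Since $\mathrm P$ commutes with orthogonal conjugation, we may take $U=I$. For $H\in S^n$ put $E=|Y+H|-|Y|$. By (2),

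$$\mathrm P(Y+H)-\mathrm P(Y)=\tfrac12(H+E),$$

so $E=O(\|H\|)$ because $\mathrm P$ is Lipschitz. Expanding $(|Y|+E)^2=(Y+H)^2$ and cancelling $|Y|^2=Y^2$ gives

$$(|y_i|+|y_j|)E_{ij}=(y_i+y_j)H_{ij}+O(\|H\|^2).$$

Divide by $|y_i|+|y_j|>0$ and use (3) to obtain $\tfrac12(H+E)=\mathcal B(y)\circ H+O(\|H\|^2)$. ∎

## 3 The generalized Jacobian

### 3.1 Staircases

Fix $X\in S^n$ and write $\lambda=\lambda(X)$. Let $K=\{i\mid\lambda_i=0\}$, a set of $m\ge0$ consecutive indices. A *staircase* is a symmetric 0–1 matrix with nonincreasing rows and columns.

**Definition 3.1 (The set $\mathcal D_{\{01\}}(X)$)** The finite set $\mathcal D_{\{01\}}(X)$ consists of the matrices $A\in S^n$ whose $K\times K$ block is a staircase and which satisfy

$$A_{ij}=b(\lambda_i,\lambda_j)\qquad\text{for all }(i,j)\notin K\times K. \tag{5}$$

Group the indices according to whether $\lambda_i$ is positive, zero or negative. By (3), these are the matrices

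$$\begin{pmatrix}\mathbf 1&\mathbf 1&\Lambda\\ \mathbf 1&S&0\\ \Lambda^\top&0&0\end{pmatrix},\qquad \Lambda_{ij}=\frac{\lambda_i}{\lambda_i-\lambda_j}\quad(\lambda_i>0>\lambda_j),$$

where $S$ is any $m\times m$ staircase and $\mathbf 1$ denotes a block of ones. So this is the set defined in [6, (24)]. The *staircase operators* at $X$ are the elements of

$$\mathcal G(X)=\{J(U,A)\mid U\in O(n)^X,\ A\in\mathcal D_{\{01\}}(X)\}. \tag{6}$$

### 3.2 The two inclusions

**Proposition 3.2 (Level sets)** *We have $\partial_B\mathrm P(X)\subseteq\operatorname{conv}\mathcal G(X)$.*

**Proof.** Let $X_k\to X$ and $\nabla\mathrm P(X_k)\to M$, and choose $U_k\in O(n)^{X_k}$. By Lemma 2.2, $X_k$ is nonsingular and $\nabla\mathrm P(X_k)=J(U_k,\mathcal B(\lambda(X_k)))$. Along a subsequence, the bounded sequences $U_k$, $\lambda(X_k)$ and $\mathcal B(\lambda(X_k))$ converge, say to $U$, $x$ and $B$. Then $X=U(\operatorname{Diag}x)U^\top$ with $x$ nonincreasing. Thus $x=\lambda$, $U\in O(n)^X$ and $M=J(U,B)$.

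The symmetric matrix $B$ has entries in $[0,1]$. It satisfies (5) by the continuity of $b$, and its rows and columns are nonincreasing by Lemma 2.1a.

For $\theta\in(0,1)$, form $A_\theta$ from $B$ by replacing each entry of the $K\times K$ block by $1$ if it exceeds $\theta$, and by $0$ otherwise. This preserves the symmetry and monotonicity of the block, so $A_\theta\in\mathcal D_{\{01\}}(X)$. Entry by entry, $B=\int_0^1A_\theta\,d\theta$, and therefore

$$M=\int_0^1J(U,A_\theta)\,d\theta.$$

The integrand is a step function with values in $\mathcal G(X)$, so this is a finite convex combination of elements of $\mathcal G(X)$. ∎

**Proposition 3.3 (Odd powers)** *We have $\mathcal G(X)\subseteq\partial_B\mathrm P(X)$.*

**Proof.** Let $U\in O(n)^X$ and $A\in\mathcal D_{\{01\}}(X)$. If $m=0$, then $J(U,A)=\nabla\mathrm P(X)$ by (4), so assume $m\ge1$. Let $S$ be the $K\times K$ block of $A$, indexed by $1,\dots,m$, and let $r_i$ be the number of ones in its $i$-th row. Put

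$$w_i=\frac{r_i-i+\frac12}{m},\qquad i=1,\dots,m. \tag{7}$$

Since $r_i\in\{0,\dots,m\}$, we have $0<|w_i|<1$. The condition $S_{ij}=1$ is equivalent to $j\le r_i$ and, by symmetry, also to $i\le r_j$. Consequently

$$m(w_i+w_j)=(r_i-j)+(r_j-i)+1\quad\begin{cases}\ \ge1,&\text{if }S_{ij}=1,\\ \ \le-1,&\text{if }S_{ij}=0.\end{cases} \tag{8}$$

For odd $k$, form $x(k)$ from $\lambda$ by replacing its $m$ zeros by the powers $w_1^k,\dots,w_m^k$. The matrices $X_k=U(\operatorname{Diag}x(k))U^\top$ are nonsingular and tend to $X$. Moreover $\mathcal B(x(k))\to A$: outside $K\times K$ by the continuity of $b$, and inside $K\times K$ by (8) and Lemma 2.1b. By (4), $\nabla\mathrm P(X_k)\to J(U,A)$. ∎

### 3.3 The formula

**Theorem 3.4 (Malick–Sendov)** *For every $X\in S^n$, we have $\partial_C\mathrm P(X)=\operatorname{conv}\mathcal G(X)$. In the tensor notation of [6],*

$$\partial_C\mathrm P(X)=\operatorname{conv}\Big(O(n)^X\cdot\big(\operatorname{Diag}^{(12)}\mathcal D_{\{01\}}(X)\big)\Big).$$

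**Proof.** Propositions 3.2 and 3.3 give

$$\mathcal G(X)\subseteq\partial_B\mathrm P(X)\subseteq\operatorname{conv}\mathcal G(X).$$

Take convex hulls. ∎

**Example 3.5 ($X=0$, $n=2$)** The staircases

$$\begin{pmatrix}0&0\\0&0\end{pmatrix},\quad\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad\begin{pmatrix}1&1\\1&0\end{pmatrix},\quad\begin{pmatrix}1&1\\1&1\end{pmatrix}$$

give $4w=(-1,-3)$, $(1,-3)$, $(3,-1)$ and $(3,1)$, respectively. For the third one, the diagonal of $\mathcal B(x(k))$ is $(1,0)$, and its off-diagonal entry is $3^k/(3^k+1)\to1$. ∎

**Remark 3.6 (Null sets)** Requiring the $X_k$ to avoid a null set $N$ does not change $\partial_B\mathrm P(X)$. Put $L_Z[H]=ZH+HZ$. Then (3) and (4) read $\nabla\mathrm P(Y)=L_{|Y|}^{-1}L_{\mathrm P(Y)}$, so $\nabla\mathrm P$ is continuous on the open set of nonsingular matrices. Since the complement of $N$ is dense, each nonsingular $X_k$ can be replaced by a nonsingular matrix outside $N$, changing both $X_k$ and $\nabla\mathrm P(X_k)$ by less than $1/k$. ∎
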